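\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\pol}{\mathcal{P}}
\newcommand{\dlr}{\textit{DL-Lite}_{\mathcal{R}}}
\newcommand{\Th}{\mathsf{Th}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\core}{\mathsf{core}}
\newcommand{\cens}{\mathsf{cens}}
\newcommand{\keep}{\mathsf{keep}}
\newcommand{\Doc}{\mathsf{Doctor}}
\newcommand{\Pat}{\mathsf{Patient}}
\newcommand{\Per}{\mathsf{Person}}

\title{CQE Through Instance Indistinguishability: A Short Proof\\
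of First-Order Rewritability for Grounded Censors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Cima, Lembo, Rosati and Savo that, for $\dlr$
ontologies and denial policies, conjunctive query answering under the
quasi-optimal indistinguishability-based censor is first-order rewritable.
We give a short proof, which obtains the rewriting by substitution from
ordinary $\dlr$ rewritings and needs neither minimal conflicts nor results
on inconsistency-tolerant query answering. We assume that censors are
\emph{grounded}, i.e., that they disclose the facts of the instance they
imitate. The original proof relies on this property, although the original
definition does not imply it. Finally, we show that without it the theorem
is false.
\end{abstract}

\section{Introduction}

Controlled query evaluation (CQE) protects confidential data by placing a
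\emph{censor} between a knowledge base and its users~\citep{SJR83,BB04}.
What has to be protected is declared in a logical \emph{policy}. A clinic,
for instance, may wish to conceal that some of its doctors are also its
patients, and may say so with the denial
\[
\forall x.\ \Doc(x)\land\Pat(x)\rightarrow\bot .
\]
An \emph{indistinguishability-based} (IB) censor answers on each instance
exactly as it does on some instance that complies with the
policy~\citep{BW08,BCK18}. We call the latter instance a \emph{cover}. If
$a$ is both a doctor and a patient, the censor may behave as if $a$ were
only a doctor, or as if $a$ were only a patient, and neither choice is
better than the other.

\citet{CLRS20} studied IB censors for Description Logic (DL) ontologies. To
avoid such choices, they introduced the \emph{quasi-optimal} (QIB) censor,
the most informative IB censor lying below all the optimal ones. Their main
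result (Theorem~7 and Corollary~2)\footnote{Numbers of results
from~\citep{CLRS20} refer to the extended version.} states that, in $\dlr$,
conjunctive query answering under this censor is first-order (FO)
rewritable, and so is in $\mathrm{AC}^0$ in data complexity. The proof has
two halves. The first reduces the problem to query answering under the
inconsistency-tolerant IAR semantics. It goes through a comparison with the
confidentiality-preserving censors of~\citet{LRS19}, a uniqueness theorem,
and an analysis of minimal policy violations. The second half imports the
FO-rewritability of the IAR semantics~\citep{LLRRS15}.

There are two main ways of proving results of this last kind. One describes
the minimal inconsistent sets of facts by
queries~\citep{LLRRS11,BR13,LLRRS15}; in CQE it has also been used to
compile a policy into mappings~\citep{CLMRS20}. The other, developed for
richer constraints, searches through the sets of atoms up to a size bound
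for one that is acceptable by itself but not together with the atoms of the
query~\citep{MR24,MRR25}. The second is the closest to our argument, and
our Lemma~\ref{lem:match} is a specialization of its test.

In this paper we shorten both halves. We fix the notion of censor
(Section~\ref{sec:framework}) and read off the optimal censors and the QIB
censor from a single pair of inclusions (Section~\ref{sec:repairs}). We
then observe that a fact is disclosed exactly when deleting it from any
violation of the policy still leaves a violation. This condition can be
written down by substituting the ordinary rewriting of the policy into
itself (Section~\ref{sec:rewriting}). There are no minimal sets to isolate,
no size bound to establish, and no sets of atoms to enumerate. The only
facts we import about $\dlr$ are the classical ones on \emph{consistent}
ontologies~\citep{CDLLR07}.

One correction is needed. The proofs in~\citep{CLRS20} use the property
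that a censor discloses the facts of its cover, which does not follow from
the definition given there. We call such censors \emph{grounded}, and work
with them. The QIB censor is then exactly the one that \citet{CLRS20}
describe, and we recover their result for all $\dlr$ TBoxes, denial
policies and Boolean conjunctive queries. We do not prove the statement for
the definition as printed, because there it is false: the proposed
rewriting can be wrong, the QIB censor need not be unique, and some QIB
censors have no FO rewriting (Section~\ref{sec:necessity}). That section
plays no part in the main proof.

\section{Preliminaries}\label{sec:prelim}

A $\dlr$ \emph{TBox} $\T$ is a finite set of inclusions $X\sqsubseteq Y$
and disjointness axioms $X\sqsubseteq\neg Y$. Here $X$ and $Y$ are both
basic roles (a role name $E$ or its inverse $E^-$) or both basic concepts
(a concept name, $\exists E$, or $\exists E^-$). An \emph{ABox} is a finite
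set of ground atoms. A conjunctive query (CQ) is a non-empty conjunction of
atoms, possibly with constants, in which some variables are existentially
quantified. A BCQ is a CQ without free variables, and a UCQ is a finite
disjunction of CQs. A \emph{policy} $\pol$ is a finite set of denials
$\forall\vec x.\,\phi(\vec x)\rightarrow\bot$, whose \emph{body}
$\exists\vec x.\,\phi(\vec x)$ is a BCQ. As in~\citep{CLRS20}, policies,
queries and ABoxes use only predicates of $\T$, the theory $\T\cup\pol$ is
consistent, and only ABoxes consistent with $\T$ are considered.

We write $\Th(\A)$ for the set of BCQs entailed by $\T\cup\A$, and
$\cl(\A)$ for the set of ground atoms in $\Th(\A)$. Thus
$\Th(\cl(\A))=\Th(\A)$. A DL TBox has \emph{finite closures} if $\cl(\A)$
is always finite, and hence an ABox. This is so in $\dlr$, where $\cl(\A)$
has the same constants as $\A$.

An FO sentence \emph{holds in} $\A$ if it is true in the structure whose
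facts are exactly those of $\A$. The domain of this structure is a
non-empty set $\Delta$ of constants, each denoting itself, that includes
those of $\A$ and of the sentence. The choice of $\Delta$ is irrelevant for
UCQs, and our rewriting is correct for every choice.

\begin{proposition}[\citealp{CDLLR07}]\label{prop:dllite}
Let $\T$ be a $\dlr$ TBox.
\begin{enumerate}
\item[(i)] For every ABox $\A$ consistent with $\T$, some model of
$\T\cup\A$ satisfies only the BCQs in $\Th(\A)$.
\item[(ii)] From a CQ $q(\vec x)$ one can compute a UCQ $q^\T(\vec x)$ such
that, for all such $\A$ and all constants $\vec c$, we have
$\T\cup\A\models q(\vec c)$ iff $q^\T(\vec c)$ holds in $\A$.
\end{enumerate}
\end{proposition}

For an atom $\alpha=p(\vec t)$, we let $\alpha^\T$ be the rewriting of
$p(\vec x)$, with $\vec t$ put in place of $\vec x$.

Finally, suppose that $\psi$ assigns a formula $\psi_p(\vec x)$ to each
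predicate $p$, and write $\psi(p(\vec t))$ for $\psi_p(\vec t)$. By
$\varphi[\beta\mapsto\psi(\beta)]$ we mean $\varphi$ with every concept or
role atom $\beta$ replaced by $\psi(\beta)$, bound variables being renamed
apart. We say that $\psi$ \emph{defines} $\B$ in $\A$ if $\B$ is the set of
ground atoms $\beta$ over $\Delta$ for which $\psi(\beta)$ holds in $\A$.
In that case, by induction on $\varphi$, and over the same domain $\Delta$,
\begin{equation}\label{eq:subst}
\varphi[\beta\mapsto\psi(\beta)]\text{ holds in }\A
\iff \varphi\text{ holds in }\B .
\end{equation}

\section{CQE through grounded censors}\label{sec:framework}

We call an ABox $\A$ \emph{safe} if $\T\cup\pol\cup\A$ is consistent, and
\emph{unsafe} otherwise. The empty ABox is safe, and so are the subsets and
the closure of a safe ABox.

\begin{definition}[IB censor and grounded censor]
Let $\T$ be a DL TBox and $\pol$ a policy. An \emph{IB censor} maps every
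ABox $\A$ to a set $\cens(\A)\subseteq\Th(\A)$ in such a way that every
$\A$ has a \emph{cover}, i.e., a safe ABox $\A'$ with
$\cens(\A')=\cens(\A)$. It is \emph{grounded} if every $\A$ has a cover
$\A'\subseteq\cens(\A)$.
\end{definition}

For instance, an IB censor that hides nothing on safe ABoxes is grounded.
We order censors pointwise: $\cens$ is \emph{below} $\cens'$ if
$\cens(\A)\subseteq\cens'(\A)$ for all $\A$.

\begin{definition}[Optimal, AIB and QIB censors]
Among a given class of IB censors, the \emph{optimal} censors are the
maximal members, the \emph{approximating} (AIB) censors are the members
lying below every optimal one, and the \emph{quasi-optimal} (QIB) censors
are the maximal AIB censors.
\end{definition}

The definitions printed in~\citep{CLRS20} take the class of all IB censors.
Groundedness enters that paper through Claim~1, for optimal censors, and
through the proofs of Theorem~5 and Lemma~1, for QIB censors. Until
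Section~\ref{sec:necessity} we take the class of grounded censors.

\begin{example}\label{ex:clinic}
Let $\T=\{\Doc\sqsubseteq\Per,\ \Pat\sqsubseteq\Per\}$, and let $\pol$
consist of the denial in the introduction. Given $\A$, obtain $\A'$ from
$\cl(\A)$ by deleting $\Doc(c)$ and $\Pat(c)$ whenever both are present.
Then $\cens(\A)=\Th(\A')$ is a grounded censor, and $\A'$ is a cover of
$\A$. By the next theorem, it is the QIB censor. \qed
\end{example}

\section{Grounded censors vs.\ repairs}\label{sec:repairs}

A \emph{repair} of $\A$ is a maximal safe subset of $\cl(\A)$. We write
$\core(\A)$ for the intersection of the repairs of $\A$. This is the
IAR-repair of $\cl(\A)$ with respect to $\T\cup\pol$~\citep{LLRRS15}. When
closures are finite, three facts are immediate:
\begin{enumerate}
\item[(R1)] every safe subset of $\cl(\A)$ extends to a repair of $\A$;
\item[(R2)] $\cl(\R)=\R$ for every repair $\R$ of $\A$, since $\cl(\R)$ is
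a safe subset of $\cl(\A)$;
\item[(R3)] the only repair of a safe ABox $\A$ is $\cl(\A)$.
\end{enumerate}
A \emph{repair censor} is a function $\A\mapsto\Th(\rho(\A))$, where $\rho$
chooses a repair of each ABox.

\begin{theorem}\label{thm:semantics}
Let $\T$ be a DL TBox with finite closures and $\pol$ a policy. Among
grounded censors,
\begin{enumerate}
\item[(i)] the optimal censors are exactly the repair censors;
\item[(ii)] $\A\mapsto\Th(\core(\A))$ is the greatest AIB censor, and hence
the unique QIB censor.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $f$ be either $\core$ or a choice of repairs. Since $f(\A)$ is safe,
(R3) gives $f(f(\A))=\cl(f(\A))$, so $\Th\circ f$ takes the same value on
$\A$ and on $f(\A)$. Also $f(\A)\subseteq\Th(f(\A))\subseteq\Th(\A)$. Thus
$\Th\circ f$ is a grounded censor.

Conversely, if $\cens$ is grounded, every $\A$ has a cover $\A'$ with
\begin{equation}\label{eq:sandwich}
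\A'\subseteq\cens(\A)\subseteq\Th(\A'),
\end{equation}
and $\A'\subseteq\cl(\A)$ because $\cens(\A)\subseteq\Th(\A)$.

(i) Extending each $\A'$ to a repair of $\A$ shows that every grounded
censor is below a repair censor. Distinct repair censors are incomparable:
for repairs $\R,\R'$ of one ABox, $\Th(\R)\subseteq\Th(\R')$ gives
$\R\subseteq\R'$ by (R2), and so $\R=\R'$. Hence the repair censors are the
maximal grounded censors.

(ii) Clearly $\Th\circ\core$ is below every repair censor. If $\cens$ is
any AIB censor, then $\A'\subseteq\cens(\A)\subseteq\Th(\R)$ for every
repair $\R$ of $\A$. So $\A'\subseteq\core(\A)$ by (R2), and
$\cens(\A)\subseteq\Th(\core(\A))$ by~\eqref{eq:sandwich}.
\end{proof}

The two parts are the grounded versions of Theorems~2 and~5
of~\citep{CLRS20}: what is called there an optimal
confidentiality-preserving censor in the language of ground atoms is just a
choice of repairs.

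\section{Query answering under the QIB censor}\label{sec:rewriting}

In this section $\T$ is a $\dlr$ TBox. We say that $\A$ \emph{QIB-entails}
a BCQ $q$ if the QIB censor among grounded censors discloses $q$ on $\A$,
that is, if $q\in\Th(\core(\A))$. A \emph{QIB-perfect reformulation} of $q$
is an FO sentence that holds in exactly the ABoxes that QIB-entail $q$. To
obtain one, we define $\core(\A)$ in $\A$.

Let $V$ be the disjunction of the rewritings $b^\T$ of the bodies $b$ of
the denials in $\pol$. Write it as
\[
V=\bigvee_{i=1}^{n}\exists\vec x_i\bigwedge_{\gamma\in V_i(\vec x_i)}\gamma,
\]
where each $V_i(\vec x_i)$ is a finite set of atoms. A \emph{match} is a
set $V_i(\vec c)$, where $\vec c$ is a tuple of constants. (Matches play
the role of the edges in the conflict hypergraph of~\citet{CM05}.) By
Proposition~\ref{prop:dllite}(i), an ABox $\B$ is unsafe iff $\T\cup\B$
entails the body of some denial. So, by Proposition~\ref{prop:dllite}(ii),
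\begin{equation}\label{eq:unsafe}
\B\text{ is unsafe}\iff V\text{ holds in }\B
\iff\B\text{ contains a match}.
\end{equation}

\begin{lemma}\label{lem:match}
Let $\T$ be a $\dlr$ TBox, $\pol$ a policy, $\A$ an ABox, and
$\alpha\in\cl(\A)$. Then $\alpha\in\core(\A)$ iff $M\setminus\{\alpha\}$ is
unsafe for every match $M\subseteq\cl(\A)$.
\end{lemma}

\begin{proof}
($\Rightarrow$) If some $M\setminus\{\alpha\}$ is safe, extend it to a
repair. This repair cannot contain $M$, so it omits $\alpha$.

($\Leftarrow$) If a repair $\R$ omits $\alpha$, then $\R\cup\{\alpha\}$ is
unsafe, so it contains a match $M$. The set
$M\setminus\{\alpha\}\subseteq\R$ is safe.
\end{proof}

It remains to transcribe the lemma. For atoms $\beta$ and $\gamma$ with the
same predicate, let $\beta\approx\gamma$ be the conjunction of the
equalities between their corresponding arguments. For atoms with different
predicates, let it be $\bot$. With the variables $\vec x_i$ chosen apart
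from those of $\alpha$, put
\[
\keep(\alpha)\;=\;\alpha^\T\land\bigwedge_{i=1}^{n}\forall\vec x_i
\Bigl(\bigwedge_{\gamma\in V_i(\vec x_i)}\gamma^\T\;\rightarrow\;
V\Bigl[\beta\mapsto\neg(\beta\approx\alpha)\land
\bigvee_{\gamma\in V_i(\vec x_i)}\beta\approx\gamma\Bigr]\Bigr).
\]

\begin{theorem}\label{thm:main}
Let $\T$ be a $\dlr$ TBox, $\pol$ a policy, and $q$ a BCQ. For grounded
censors, the FO sentence $q^\T[\alpha\mapsto\keep(\alpha)]$, which is
computable from $\T$, $\pol$ and $q$, is a QIB-perfect reformulation of $q$.
\end{theorem}

\begin{proof}
Fix an ABox $\A$ and a domain $\Delta$. By
Proposition~\ref{prop:dllite}(ii), the sentence is computable, and
$\gamma\mapsto\gamma^\T$ defines $\cl(\A)$ in $\A$.

Let $\alpha$ be a ground atom over $\Delta$. The first conjunct of
$\keep(\alpha)$ says that $\alpha\in\cl(\A)$. Consider the $i$-th
implication, with values $\vec c$ for $\vec x_i$, and let $M=V_i(\vec c)$.
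Its premise says that $M\subseteq\cl(\A)$. The formula substituted for
$\beta$ defines $M\setminus\{\alpha\}$. So, when the premise holds,
\eqref{eq:subst} and~\eqref{eq:unsafe} show that the conclusion holds iff
$M\setminus\{\alpha\}$ is unsafe. By Lemma~\ref{lem:match}, $\keep$
therefore defines $\core(\A)$ in $\A$.

By~\eqref{eq:subst} again, $q^\T[\alpha\mapsto\keep(\alpha)]$ holds in $\A$
iff $q^\T$ holds in $\core(\A)$, that is, iff $q\in\Th(\core(\A))$. By
Theorem~\ref{thm:semantics}(ii), this is QIB-entailment.
\end{proof}

\begin{example}
In Example~\ref{ex:clinic} we have $V=\exists x.\,\Doc(x)\land\Pat(x)$.
After Boolean simplification, $\keep(\Pat(z))$ reads
\[
\Pat(z)\land\forall x\,\bigl(\Doc(x)\land\Pat(x)\rightarrow
\exists y\,(y=x\land y\neq z)\bigr),
\]
which is equivalent to $\Pat(z)\land\neg\Doc(z)$. \qed
\end{example}

Evaluating a fixed FO sentence is in $\mathrm{AC}^0$~\citep{AHV95}, which
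gives the complexity bound.

\begin{corollary}
Let $\T$ be a $\dlr$ TBox, $\pol$ a policy, and $q$ a BCQ. For grounded
censors, QIB-entailment of $q$ is in $\mathrm{AC}^0$ in data complexity.
\end{corollary}

Theorem~7 of~\citep{CLRS20} is phrased as a recipe for converting an IAR
rewriting, and this form follows as well. An \emph{IAR-perfect
reformulation} of $q$ is an FO sentence $q_r$ that holds in an ABox $\B$
iff $q$ follows from $\T\cup\pol$ and the intersection of the maximal safe
subsets of $\B$. The sentence $\mathsf{atomRewr}(q_r,\T)$ is obtained by
replacing each atom $p(\vec t)$ of $q_r$ with the disjunction of the
formulas ``$\vec t$ is an instance of $X$'', over the basic concepts or
roles $X$ such that $\T\models X\sqsubseteq p$.

\begin{corollary}
Let $\T$ be a $\dlr$ TBox, $\pol$ a policy, and $q_r$ an IAR-perfect
reformulation of a BCQ $q$. For grounded censors,
$\mathsf{atomRewr}(q_r,\T)$ is a QIB-perfect reformulation of $q$.
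\end{corollary}

\begin{proof}
Each disjunct that replaces $\alpha$ implies $\alpha$ under $\T$. Every
disjunct of $\alpha^\T$ is among them, because on a single atom the
algorithm of~\citet{CDLLR07} only applies inclusions backwards. So the
replacement defines $\cl(\A)$ in $\A$. By~\eqref{eq:subst},
$\mathsf{atomRewr}(q_r,\T)$ holds in $\A$ iff $q_r$ holds in $\cl(\A)$,
that is, iff $\T\cup\pol\cup\core(\A)\models q$. This is equivalent to
$q\in\Th(\core(\A))$, since the model that
Proposition~\ref{prop:dllite}(i) provides for the safe ABox $\core(\A)$
satisfies $\pol$.
\end{proof}

\section{Dropping groundedness}\label{sec:necessity}

We now take the class of all IB censors, as in the printed definitions
of~\citep{CLRS20}. A censor may then hide facts of a safe ABox in order to
use it as a cover for an unsafe one. Claim~1 of that paper excludes this
for optimal censors. Its proof, however, gives the full theory of a safe
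ABox to all the ABoxes indistinguishable from it, and these need not entail
that theory.

\begin{proposition}\label{prop:wrong}
Let $\T=\{C\sqsubseteq\exists E\}$,
$\pol=\{\forall x.\,C(x)\rightarrow\bot\}$, and $\A_1=\{E(a,b)\}$. Among
all IB censors, some optimal censor, and hence every AIB censor, withholds
$E(a,b)$ on the safe ABox $\A_1$.
\end{proposition}

\begin{proof}
Here $\cl(\A)=\A$, so $\Th(\B)\subseteq\Th(\A)$ implies $\B\subseteq\A$.
The safe ABoxes are those without $C$-atoms. Let $\A_0=\{C(a)\}$ and
$\Theta=\Th(\A_0)\cap\Th(\A_1)$. This set contains $\exists y.\,E(a,y)$ but
not $E(a,b)$. Put
\[
\F=\{\Theta\}\cup\{\Th(\B)\mid \B\text{ is safe and }\B\neq\A_1\}.
\]
Finitely many members of $\F$ are contained in a given $\Th(\A)$, and
$\Th(\emptyset)=\emptyset$ is one of them. Let $\cens(\A)$ be a maximal
one. Then $\cens(\B)=\Th(\B)$ for safe $\B\neq\A_1$, and
$\cens(\A_0)=\cens(\A_1)=\Theta$. Every member of $\F$ is thus the value at
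a safe ABox, so $\cens$ is an IB censor.

Let $\cens'$ be an IB censor above $\cens$. It too returns $\Th(\B)$ on
every safe $\B\neq\A_1$. Such a $\B$ cannot cover $\A_0$ for $\cens'$:
otherwise $\B\subseteq\A_0$, so $\B=\emptyset$, whereas
$\cens'(\A_0)\supseteq\Theta\neq\emptyset$. Hence $\A_1$ covers $\A_0$.
Their common value is contained in $\Th(\A_0)\cap\Th(\A_1)$, and so equals
$\Theta$. Thus $\cens'$ takes its values in $\F$ on safe ABoxes, and
therefore everywhere. By the maximality of each $\cens(\A)$, we get
$\cens'=\cens$. So $\cens$ is optimal.
\end{proof}

Since $\core(\A_1)=\A_1$, the reformulation of $E(a,b)$ proposed
in~\citep{CLRS20} holds in $\A_1$. Theorem~7 of that paper therefore fails
for the printed definitions, whichever QIB censor is meant. Uniqueness and
FO-rewritability of QIB censors fail too.

\begin{proposition}\label{prop:many}
Let $\T=\{C\sqsubseteq\neg D\}$ and
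$\pol=\{C(a)\land C(b)\rightarrow\bot\}$. Among all IB censors there are
uncountably many QIB censors. For some of them it is undecidable whether
$C(a)$ is disclosed on a given ABox, so no FO sentence expresses this.
\end{proposition}

\begin{proof}
A BCQ is in $\Th(\A)$ iff none of its terms occurs under both $C$ and $D$,
its ground atoms are in $\A$, and each concept it mentions has an instance
in $\A$. The repairs of an unsafe $\A$ are $\A\setminus\{C(a)\}$ and
$\A\setminus\{C(b)\}$, so no repair empties a concept. Hence, for safe
$\A'$, we have $\Th(\A)\cap\Th(\A')\subseteq\Th(\R)$ for any repair
$\R\supseteq\A\cap\A'$ of $\A$. Every IB censor is thus below a repair
censor, and, as in Theorem~\ref{thm:semantics}(i), the optimal censors are
the repair censors. The AIB censors are then the IB censors below the
function $m(\A)=\bigcap_\R\Th(\R)$, where $\R$ ranges over the repairs of
$\A$.

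Let $N$ range over the finite sets of ground $D$-atoms mentioning neither
$a$ nor $b$, and let $\A_N=\{C(a),C(b)\}\cup N$. If $\A$ is not of this
form, then $m(\A)=\Th(\core(\A))$. The set $m(\A_N)$ contains
$\exists x.\,C(x)$, while its ground atoms are exactly those of $N$.

Choose $t(N)\in\{a,b\}$ arbitrarily for each $N$, and let
$\B_N=\{C(t(N))\}\cup N$. Let $\cens_t$ agree with $m$, except that
$\cens_t(\B_N)=m(\A_N)$ for all $N$. It is below $m$, since $\B_N$ is a
repair of $\A_N$. It is also an IB censor. Indeed, a safe ABox covers
itself, $\B_N$ covers $\A_N$, and any other unsafe $\A$ is covered by
$\core(\A)$, which contains neither $C(a)$ nor $C(b)$.

Let $\cens$ be an AIB censor above $\cens_t$. It agrees with $m$ outside
the ABoxes $\B_N$. A cover of $\A_N$ must be some $\B_{N'}$, because on any
other safe $\B$ the value is $\Th(\B)$, which cannot contain
$\exists x.\,C(x)$ without containing a ground $C$-atom. As
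$m(\A_{N'})\subseteq\cens(\B_{N'})\subseteq\Th(\B_{N'})$, the ground
$D$-atoms in $\cens(\B_{N'})$ are those of $N'$. Therefore $N'=N$ and
$\cens(\B_N)=m(\A_N)$. Thus $\cens=\cens_t$, and $\cens_t$ is a QIB censor.

Finally, $C(a)\in\cens_t(\{C(a)\}\cup N)$ iff $t(N)=b$. So distinct
functions $t$ give distinct censors, and an uncomputable $t$ gives an
undecidable problem.
\end{proof}

\section{Conclusions}

We have given a direct proof that, for grounded censors, $\dlr$ TBoxes and
denial policies, BCQ entailment under the QIB censor is FO-rewritable. The
censor is identified by the inclusions~\eqref{eq:sandwich}, and the
rewriting is a transcription of Lemma~\ref{lem:match}. We have also shown
that the result fails if groundedness is simply dropped.

The unrestricted class of IB censors remains poorly understood. In
particular, we have not determined whether it always contains a QIB censor,
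or whether one with FO-rewritable entailment can always be chosen.

\begin{thebibliography}{99}

\bibitem[Abiteboul et~al.(1995)]{AHV95}
S.~Abiteboul, R.~Hull, and V.~Vianu.
\emph{Foundations of Databases}. Addison-Wesley, 1995.

\bibitem[Benedikt et~al.(2018)]{BCK18}
M.~Benedikt, B.~Cuenca~Grau, and E.~V. Kostylev.
Logical foundations of information disclosure in ontology-based data
integration. \emph{Artificial Intelligence}, 262:52--95, 2018.

\bibitem[Bienvenu and Rosati(2013)]{BR13}
M.~Bienvenu and R.~Rosati.
Tractable approximations of consistent query answering for robust
ontology-based data access. In \emph{Proc.\ of IJCAI}, pages 775--781, 2013.

\bibitem[Biskup and Bonatti(2004)]{BB04}
J.~Biskup and P.~A. Bonatti.
Controlled query evaluation for enforcing confidentiality in complete
information systems. \emph{Int.\ J.\ of Information Security},
3(1):14--27, 2004.

\bibitem[Biskup and Weibert(2008)]{BW08}
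J.~Biskup and T.~Weibert.
Keeping secrets in incomplete databases.
\emph{Int.\ J.\ of Information Security}, 7(3):199--217, 2008.

\bibitem[Calvanese et~al.(2007)]{CDLLR07}
D.~Calvanese, G.~De~Giacomo, D.~Lembo, M.~Lenzerini, and R.~Rosati.
Tractable reasoning and efficient query answering in description logics:
The \textit{DL-Lite} family. \emph{J.\ of Automated Reasoning},
39(3):385--429, 2007.

\bibitem[Chomicki and Marcinkowski(2005)]{CM05}
J.~Chomicki and J.~Marcinkowski.
Minimal-change integrity maintenance using tuple deletions.
\emph{Information and Computation}, 197(1--2):90--121, 2005.

\bibitem[Cima et~al.(2020a)]{CLRS20}
G.~Cima, D.~Lembo, R.~Rosati, and D.~F. Savo.
Controlled query evaluation in description logics through instance
indistinguishability. In \emph{Proc.\ of IJCAI}, 2020.
Extended version: arXiv:2004.11870.

\bibitem[Cima et~al.(2020b)]{CLMRS20}
G.~Cima, D.~Lembo, L.~Marconi, R.~Rosati, and D.~F. Savo.
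Controlled query evaluation in ontology-based data access.
In \emph{Proc.\ of ISWC}, 2020.

\bibitem[Lembo et~al.(2011)]{LLRRS11}
D.~Lembo, M.~Lenzerini, R.~Rosati, M.~Ruzzi, and D.~F. Savo.
Query rewriting for inconsistent DL-Lite ontologies.
In \emph{Proc.\ of RR}, 2011.

\bibitem[Lembo et~al.(2015)]{LLRRS15}
D.~Lembo, M.~Lenzerini, R.~Rosati, M.~Ruzzi, and D.~F. Savo.
Inconsistency-tolerant query answering in ontology-based data access.
\emph{J.\ of Web Semantics}, 33:3--29, 2015.

\bibitem[Lembo et~al.(2019)]{LRS19}
D.~Lembo, R.~Rosati, and D.~F. Savo.
Revisiting controlled query evaluation in description logics.
In \emph{Proc.\ of IJCAI}, pages 1786--1792, 2019.

\bibitem[Marconi and Rosati(2024)]{MR24}
L.~Marconi and R.~Rosati.
Consistent query answering for existential rules with closed predicates.
arXiv:2401.05743, 2024.

\bibitem[Marconi et~al.(2025)]{MRR25}
L.~Marconi, F.~Ricci, and R.~Rosati.
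CQE under epistemic dependencies: Algorithms and experiments.
In \emph{Proc.\ of ISWC}, 2025.

\bibitem[Sicherman et~al.(1983)]{SJR83}
G.~L. Sicherman, W.~de~Jonge, and R.~P. van~de Riet.
Answering queries without revealing secrets.
\emph{ACM Trans.\ on Database Systems}, 8(1):41--59, 1983.

\end{thebibliography}
\end{document}
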